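# Same Concepts, Different Latents: The Limits of Post-Hoc Alignment in Narrow Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Image and text embeddings can encode one concept along different directions. A recent remedy trains one sparse autoencoder (SAE) per modality and then matches their latents by coactivation. We ask how well this can work when there are fewer latents than concepts, so that each SAE must decide alone what to merge or discard. For $n$ exchangeable concepts whose two directions are random with correlation $\rho<1$, we determine the best alignment achievable by any training algorithm and any sparse encoder. At width $\gamma n$, the best mean squared correlation of matched latents converges to an explicit Gaussian probability, which is $2/3$ for $\gamma=\rho=1/2$. At width $n^\beta$, the best mean correlation vanishes polynomially, and we find the exact exponent. In contrast, over a range of such widths, every optimal shared Top-1 SAE is almost perfectly aligned without any alignment loss. It also explains $1+\rho$ times as much variance as two modality-specific SAEs of the same total size.

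## 1 Introduction

SAEs decompose vision–language embeddings into sparse codes. To use these codes across modalities, one needs to know which image latent corresponds to which text latent. Lee, Kwon, Min and Sohn [11] observe that the two directions of a concept differ, and call this *cross-modal feature heterogeneity*. They propose to train two SAEs separately and to match their latents with the Hungarian algorithm. A permutation leaves reconstruction unchanged, so this alignment appears to be free.

The argument is convincing when each SAE has a latent for every concept. However, the same authors show that an SAE with too few latents merges feature directions according to their geometry. Under heterogeneity, the two SAEs see different geometries. If they merge or keep different concepts, there may be no good matching to find.

We therefore ask: **how well can two narrow SAEs be aligned after they have been trained separately?** One might hope that a common seed, a more stable objective or a stronger encoder would make their choices agree. We prove a limit that holds for all of these, and we show that ReLU encoders attain it.

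We make three contributions.

- In Section 4, we bound the post-hoc alignment of arbitrary sparse encoders in every embedding dimension. For every fixed $\rho<1$, near-perfect alignment requires $(1-o(1))n$ latents.
- In the same section, we find the exact limit at proportional width and the exact exponent at polynomial width. We also extend the bound to clusters of concepts with unequal frequencies.
- In Section 5, we show that reconstruction alone forces a narrow shared SAE to align the modalities. There, the comparison of [11] reverses in both reconstruction and alignment.

## 2 Related Work

**Alignment of multimodal sparse autoencoders.** Auxiliary losses can encourage common activations across modalities [6, 10]. Lee et al. [11] compute their reconstruction cost for one concept, and describe narrow Top-1 SAEs through an optimal partition of the features. They do not compare the partitions learned in the two modalities. Öztürk et al. [15] find experimentally that a shared SAE recovers cross-modal features without an alignment loss.

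**Consistency of learned features.** Sparse codes of different models can agree better than their dense embeddings [1, 12], although SAEs also vary across seeds [16]. The closest work is by Song et al. [19]. They prove consistency under exact sparse reconstruction and a spark condition, and they observe experimentally that consistency falls when the dictionary is too small. We are not aware of an earlier bound in this regime that holds for every training algorithm.

**Agreement without communication.** Limits on agreement from correlated observations go back to Gács and Körner [7] and Witsenhausen [20]. Bogdanov and Mossel [2] show that two parties holding $\rho$-correlated bits agree on a uniform label in $[m]$ with probability at most $m^{-(1-\rho)/(1+\rho)}$, and that this exponent is optimal. We borrow their use of hypercontractivity, which also underlies work on disorder chaos [4]. Their bound does not apply here, because our labels are matched after both outputs are known. This changes the answer: with $m=n$, matching gives perfect agreement. To control all matchings at once, we use the eigenvalue multiplicity argument of Sarnak and Xue [18] and Gowers [8], together with a localization lemma for coactivations.

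## 3 Preliminaries

**Heterogeneous random features.** As in [11], a code $z\in\mathbb R_+^n$ generates embeddings $x=\Phi z$ and $y=\Psi z$ in $\mathbb R^d$. Fix $\rho\in(0,1)$. Let $(\xi_i,\eta_i)$, $i\in[n]$, be independent jointly Gaussian pairs of standard Gaussian vectors with $\mathbb E\,\xi_i\eta_i^\top=\rho I$. The columns of $\Phi$ and $\Psi$ are

$$\phi_i=F_{\rm I}(\xi_i),\qquad \psi_i=F_{\rm T}(\eta_i),$$

for arbitrary measurable maps $F_{\rm I},F_{\rm T}$. These maps can produce anisotropy, a global rotation or a modality gap. In the *spherical model*, both are $\xi\mapsto\xi/\|\xi\|$ on $\mathbb R^d$, so $\phi_i^\top\psi_i$ concentrates at $\rho$. The cosine distances measured in [11] suggest $\rho\approx1/2$. Throughout,

$$\theta:=\frac{1-\rho}{1+\rho}.$$

The code $z$ is independent of the features and *exchangeable*: permuting its coordinates preserves its law. Its *profile* is the sorted list of its entries. For example, the indicator of a uniformly random $k$-subset has a single profile. We write $\mathbb E_z$ for averages over codes, and $\mathbb E$ for averages over features and training randomness.

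**Separate training.** An encoder is any measurable map $\mathbb R^d\to\mathbb R_+^m$ whose activations have finite second moments.

**Definition 1 (Separate Scheme).** *A separate scheme is a pair of measurable rules with a common random seed, independent of the features. One rule computes an image encoder from $\Phi$, and the other computes a text encoder from $\Psi$. Neither output changes when the columns of its input are permuted.*

Each rule may know its own feature directions exactly and use unlimited computation. It only lacks the concept indices, which the law of its embeddings does not reveal. Minimizing any population loss for one modality is such a rule. So is stochastic training on samples drawn independently for the two modalities: sort the columns first, and let the seed supply the samples.

**Sparsity.** Let $f_j(z)$ be the activation of image latent $j$ on $\Phi z$, scaled so that $\mathbb E_zf_j^2=1$. Dead latents have $f_j=0$. Define $g_l(z)$ in the same way for text. The *firing rate* of image latent $j$ is

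$$\delta_j:=\mathbb E_z\big[f_j(z)^2\,\Pr\nolimits_z(f_j>0\mid\text{profile of }z)\big],$$

and $\delta'_l$ is its text analogue. A scheme has *budget* $K\ge1$ if always $\sum_j\delta_j\le K$ and $\sum_l\delta_l'\le K$.

With a single profile, $\delta_j$ is the probability of firing, so every Top-$K$ encoder has budget $K$. With several profiles, the conditioning stops latents that only detect the profile from counting as sparse.

**Alignment scores.** Let $C=(c_{jl})$ be the matrix of Pearson correlations between $f_j$ and $g_l$, with $c_{jl}=0$ if either is constant. Maximizing over permutations $\pi$ of $[m]$, define

$$A_1:=\frac1m\max_\pi\sum_jc_{j,\pi(j)},\qquad A_2:=\frac1m\max_\pi\sum_jc_{j,\pi(j)}^2.$$

The score $A_1$ is the value per latent of the Hungarian objective in [11]. The score $A_2$ is the mean fraction of a latent's variance that its partner explains linearly.

## 4 Analysis of Post-Hoc Alignment under Limited Capacity

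Theorem 1 gives a general bound, Theorems 2 and 3 give sharp answers, and Proposition 1 allows clustered concepts. All proofs are in Appendix B.

**Why narrow autoencoders cannot be matched.** A narrow encoder is unlikely to learn any prescribed activation pattern. Under correlated noise, it is even less likely that both encoders learn it. The first result makes this precise.

**Theorem 1.** *Let $n\ge5$ and $\varepsilon:=\frac m{n-1}+\frac{2K^2}m$. For every exchangeable code and every separate scheme with budget $K$,*

$$(\mathbb EA_1)^2\le\mathbb EA_2\le\varepsilon^\theta+\frac{8K}m.$$

*If in addition each input activates at most $K$ latents of each encoder, then*

$$\mathbb E\max_{\|Q\|_{\rm op}\le1}\frac{\operatorname{tr}(CQ)}m\le3\sqrt K\,\varepsilon^{\theta/2}.$$

Thus the matched correlation vanishes whenever $K^2\ll m\ll n$. The second bound covers the orthogonal and doubly stochastic matrices of the Procrustes and Sinkhorn variants in [11]. The first bound has leading constant one. So, when $K^2=o(m)$, a score of $1-o(1)$ requires $m\ge(1-o(1))n$.

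Heterogeneity is the cause. If $\Phi=\Psi$, running one rule twice with the same seed gives identical latents at every width. Yet $1-\rho\gg1/\log(1/\varepsilon)$ already drives the score to zero.

**Why a constant shortfall has a constant price.** For sharp results we use the *sparse spherical regime*. This is the spherical model with $n\to\infty$ and $d\ge n^{1-\rho}$, where $z$ is the indicator of a uniformly random $k$-subset and $1\le k\le K=n^{o(1)}$. Suprema below range over separate schemes with budget $K$. Let $N,N'$ be standard normal variables with correlation $\rho$.

**Theorem 2.** *In the sparse spherical regime, let $m/n\to\gamma\in(0,1)$, and define $t$ by $\Pr(N>t)=\gamma$. Then*

$$\sup\mathbb EA_2\longrightarrow Q_\rho(\gamma):=\Pr(N'>t\mid N>t).$$

*One-layer ReLU encoders attain the limit. The upper bound holds for all $d$, $F_{\rm I}$ and $F_{\rm T}$.*

At half width, the limit is $1-\arccos(\rho)/\pi$. For $\rho=1/2$, it is $2/3$ at half width and about $0.32$ at one-tenth width. An optimal scheme is simple: each side keeps the $m$ features that lie furthest along a direction agreed in advance. Merging concepts, duplicating latents and detecting combinations of concepts cannot improve on it.

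**Why more latents can give less alignment.** For polynomially narrow SAEs, we determine the decay of the Hungarian objective itself.

**Theorem 3.** *Suppose the code has a single profile with $k\ge1$ nonzero entries. Let $r:=\lceil\log(2m)\rceil$ and assume $r^2k^2\le n$. Every separate scheme with budget $K$ satisfies*

$$\mathbb EA_1\le k\Big(\frac{rkm}n\Big)^{(1-\rho)/2}+12\Big(\frac Km\Big)^\theta.$$

*In the sparse spherical regime with $m=n^{\beta+o(1)}$ and $0<\beta<1$,*

$$\sup\mathbb EA_1=n^{-\min\left\{\frac{1-\rho}{1+\rho}\beta,\ \frac{1-\rho}2(1-\beta)\right\}+o(1)},$$

*and one-layer ReLU encoders attain this exponent.*

The two terms describe two ways to agree. Very narrow encoders can threshold common directions, which gives the exponent of [2]. This works less well as latents become rarer. Wider encoders can arrange for matched latents to share one concept, which works better as each latent holds fewer concepts. The best possible score is therefore lowest at an intermediate width:

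$$m=n^{\frac{1+\rho}{3+\rho}},\qquad \sup\mathbb EA_1=n^{-\frac{1-\rho}{3+\rho}+o(1)}.$$

**Why clusters and unequal frequencies do not remove the limit.** Following the clustered model of [19], partition the concepts into clusters $\kappa$ of sizes $n_\kappa$. The maps $F_{\rm I},F_{\rm T}$ may now depend on the cluster. An input picks a cluster with arbitrary positive probabilities, and its code is the indicator of a uniformly random $k$-subset of that cluster. The rules may know cluster membership, so they need only be invariant under permutations within clusters.

Define the number of image latents spent on cluster $\kappa$ by

$$m_\kappa:=\mathbb E\sum_j\mathbb E_z[f_j^2;\ z\text{ comes from }\kappa],$$

and define $m'_\kappa$ for text. For a randomized scheme, condition on the seed.

**Proposition 1.** *Suppose each input activates at most $K$ latents of each encoder. Let $\mathcal T$ be a set of $L$ clusters with $n_\kappa\ge5$ and $m_\kappa,m'_\kappa\le\gamma(n_\kappa-1)$. Then*

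$$\mathbb EA_1\le\sum_{\kappa\notin\mathcal T}\frac{m_\kappa+m_\kappa'}{2m}+\Big(\gamma+\frac{LK^2}m\Big)^{\theta/2}+\frac{4K}m.$$

When $LK^2\ll m$, clusters that receive few latents per concept contribute almost nothing to the score. This holds even if together they use most of the dictionary.

## 5 Shared Sparse Autoencoders under Limited Capacity

We now take the architecture analyzed in [11]: a tied Top-1 SAE without biases, whose columns have norm one or zero. The inputs are $(x,y)=(\phi_i,\psi_i)$ with $i$ uniform. This gives the leading term of their loss in the sparse limit, with equal weights. Let $\mathrm{EV}$, the explained variance, be one minus the mean squared reconstruction error over both modalities. As in their experiments, we compare one SAE of width $2m$ with two of width $m$.

**Theorem 4.** *In the spherical model, suppose $m\to\infty$, $2m\le n$ and $md/(n\log n)\to\infty$. With probability $1-O(n^{-2})$:*

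1. *Every shared SAE of width $2m$ satisfies*
$$\mathrm{EV}\le\frac mn\Big(1+\rho\,\frac{\operatorname{tr}C}{2m}+o(1)\Big),$$
*and the optimal value is $(1+\rho+o(1))m/n$. Hence every shared SAE within a factor $1-o(1)$ of this value has $\operatorname{tr}C/(2m)\to1$.*
2. *The optimal value for two modality-specific SAEs of width $m$ is $(1+o(1))m/n$. Some pair attains it asymptotically with $A_1\to1$.*

Take, for example, $d=\sqrt n$ and $m=n^{3/4}$. The optimal shared SAE has mean correlation tending to one, although its loss uses no pairing. By Theorem 1, separately trained SAEs have mean correlation tending to zero under the best matching. They also explain less variance.

The second part identifies what goes wrong. Aligned modality-specific SAEs with nearly optimal reconstruction exist, but separate training cannot coordinate on them.

## 6 Conclusion

We determined how well separately trained sparse encoders can be aligned when concepts outnumber latents. Any fixed amount of concept-specific heterogeneity leads the two sides to make different choices, and no later matching repairs them. For narrow Top-1 SAEs, a shared dictionary supplies the missing coordination. Whether alignment can be postponed until after training therefore depends on the number of latents per concept.

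## References

[1] K. Bangachev, G. Bresler, Y. Polyanskiy. Representation alignment rests on linear structure. arXiv:2605.28870, 2026.

[2] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

[3] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.

[4] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[5] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] G. Dhimoïla, T. Fel, V. Boutin, A. Picard. Cross-modal redundancy and the geometry of vision-language embeddings. arXiv:2602.06218, 2026.

[7] P. Gács, J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory*, 1973.

[8] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

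[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[10] C. Kaushik, D. Barch, A. Fanelli. Decomposing multimodal embedding spaces with group-sparse autoencoders. arXiv:2601.20028, 2026.

[11] C. Lee, J. Kwon, K. Min, J. Sohn. Same concept, different directions: Cross-modal feature heterogeneity in sparse autoencoders. arXiv:2606.29888, 2026.

[12] S. Liu et al. Similarity of neural network representations in superposition. arXiv:2604.00208, 2026.

[13] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] Z. Ç. Taçyıldız Öztürk, R. Härle, A. Wüst, K. Kersting. Natural emergence of cross-modal features in VLM residual streams. arXiv:2612.17128, 2026.

[16] G. Paulo, N. Belrose. Sparse autoencoders trained on the same data learn different features. arXiv:2501.16615, 2025.

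[17] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra*, 1977.

[18] P. Sarnak, X. Xue. Bounds for multiplicities of automorphic representations. *Duke Math. J.*, 1991.

[19] X. Song et al. Position: Mechanistic interpretability should prioritize feature consistency in SAEs. arXiv:2505.20254, 2025.

[20] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

## A Limitations and Future Work

Our bounds concern concepts that are statistically alike, globally or within clusters. A distinct frequency for every concept would give the two sides common names for the concepts. A common finite set of paired training examples can do the same, and Definition 1 does not cover it. The theory in [11] also uses population losses. Their synthetic experiments have $m>n$, so our results do not conflict with them.

We bound correlations, and weak correlations may still support retrieval. The constructions for Theorems 2 and 3 optimize alignment only. Theorem 4 is restricted to Top-1 SAEs and single-concept inputs. At proportional width, our proofs place the best $\mathbb EA_1$ asymptotically between $Q_\rho(\gamma)$ and its square root, and its exact limit remains open.

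## B Proofs of Theoretical Results

Put $p:=1+\rho$ and $q:=2/p=1+\theta$. Primes denote text-side quantities, and $S(z)$ is the support of $z$. In upper bounds we condition on the seed. Image-side quantities are then functions of $\xi=(\xi_i)$, and text-side quantities are functions of $\eta=(\eta_i)$.

We use three classical facts. The first two appear in this form in [14, Chapter 11].

- **Hypercontractivity** [13]. For nonnegative $X(\xi)$ and $Y(\eta)$, we have $\mathbb E[XY]\le(\mathbb EX^p\,\mathbb EY^p)^{1/p}$.
- **Borell's inequality** [3]. If $X(\xi),Y(\eta)\in[0,1]$ have means $a,a'$, then $\mathbb E[XY]\le\Gamma(a,a'):=\Pr(N\le t_a,N'\le t_{a'})$, where $\Pr(N\le t_a)=a$.
- **Minimal degree** [17]. For $n\ge5$, every irreducible representation of $S_n$ other than the trivial and sign representations has dimension at least $n-1$.

**Symmetry.** For a permutation matrix $P$, Definition 1 and exchangeability give $f_j^\Phi(Pz)=f_j^{\Phi P}(z)$. Since $\Phi P$ has the law of $\Phi$, the families $(f_j\circ P)_j$ and $(f_j)_j$ have the same law.

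**Centering.** Let $b_{jl}:=\mathbb E_z[f_jg_l]\in[0,1]$ and $\bar f_j:=\mathbb E_zf_j$. Let $\Pi$ denote conditional expectation given the profile. Conditional Cauchy–Schwarz gives

$$\bar f_j^{\,2}\le\mathbb E_z(\Pi f_j)^2\le\delta_j.\tag{1}$$

For live latents, $b_{jl}=\bar f_j\bar g_l+\sigma_j\sigma_l'c_{jl}$, where $\sigma_j^2=1-\bar f_j^{\,2}$. Both $\bar f_j\bar g_l$ and $1-\sigma_j\sigma'_l$ are at most $\bar f_j^{\,2}+\bar g_l^{\,2}$. For dead latents, $b_{jl}=c_{jl}=0$. Hence

$$|c_{jl}-b_{jl}|\le2(\bar f_j^{\,2}+\bar g_l^{\,2}).\tag{2}$$

Along any matching, the right side has mean at most $4K/m$.

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $f_1,\dots,f_m$ depend on $\xi$ and $g_1,\dots,g_m$ on $\eta$. Suppose all are nonnegative functions of $z$ with $L^2$ norm at most one. Let $T$ be the operator with kernel $T(z,w)=\mathbb E\sum_jf_j(z)f_j(w)$, and define $T'$ from the $g_l$. If both squared Hilbert–Schmidt norms are at most $m\epsilon$, then*

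$$\mathbb E\max_\pi\sum_jb_{j,\pi(j)}^2\le m\epsilon^\theta.$$

*Proof.* Let $z,w$ be independent codes, and set

$$X:=\Big(\sum_jf_j(z)^2f_j(w)^2\Big)^{1/2},\qquad Y:=\Big(\sum_lg_l(z)^2g_l(w)^2\Big)^{1/2}.$$

For every $\pi$, Cauchy–Schwarz gives

$$\sum_jb_{j,\pi(j)}^2=\mathbb E_{z,w}\sum_jf_j(z)f_j(w)g_{\pi(j)}(z)g_{\pi(j)}(w)\le\mathbb E_{z,w}XY.$$

The right side does not depend on $\pi$. Fix $z,w$ and take norms over the features. Since $1/p=\theta+(1-\theta)/2$, hypercontractivity and interpolation give

$$\mathbb E[XY]\le(\|X\|_1\|Y\|_1)^\theta(\|X\|_2\|Y\|_2)^{1-\theta}.$$

We have $\|X\|_1\le T(z,w)$, so $\mathbb E_{z,w}\|X\|_1^2\le m\epsilon$. Also $\mathbb E_{z,w}\|X\|_2^2\le m$. The same bounds hold for $Y$. Hölder's inequality over $(z,w)$ yields

$$\mathbb E\,\mathbb E_{z,w}XY\le(m\epsilon)^\theta m^{1-\theta}=m\epsilon^\theta.\tag{3}$$

∎

*Proof of Theorem 1.* The operator $T$ is positive semidefinite with trace at most $m$. By symmetry it commutes with $S_n$. It therefore preserves the trivial isotypic component of $L^2$, the sign component, and their orthogonal complement.

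The projection onto the trivial component is $\Pi$. By (1), $T$ has trace at most $K$ there. The projection of the nonnegative function $f_j$ onto the sign component is at most $\Pi f_j$ in absolute value. So $T$ has trace at most $K$ there too.

On the complement, every positive eigenvalue has multiplicity at least $n-1$, and is thus at most $m/(n-1)$. Altogether,

$$\|T\|_{\rm HS}^2\le2K^2+\frac{m^2}{n-1}=m\varepsilon.$$

The same holds for $T'$. Now apply Lemma 1, (2), and $c_{jl}^2\le b_{jl}^2+2|c_{jl}-b_{jl}|$. Together with $A_1^2\le A_2$, this proves the first claim.

In the second claim, the maximum of $\operatorname{tr}(CQ)$ is the nuclear norm $\|C\|_*\le m$, so we may assume $\varepsilon\le1$. Let $B=(b_{jl})$. Each sum below has at most $K$ nonzero terms, so

$$\|B\|_F^2=\mathbb E_{z,w}\Big[\sum_jf_j(z)f_j(w)\sum_lg_l(z)g_l(w)\Big]\le K\,\mathbb E_{z,w}XY.$$

By (3) and $\|B\|_*\le\sqrt m\|B\|_F$, we get $\mathbb E\|B\|_*\le m\sqrt K\varepsilon^{\theta/2}$.

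Let $f_j^\circ$ be the standardization of $f_j$, or zero if $f_j$ is constant. Then $\mathbb E_z(f_j^\circ-f_j)^2\le2\bar f_j^{\,2}$, and likewise for $g_l$. Write

$$c_{jl}-b_{jl}=\langle f_j^\circ-f_j,g_l^\circ\rangle+\langle f_j,g_l^\circ-g_l\rangle.$$

The inequality $\|U^*V\|_*\le\|U\|_{\rm HS}\|V\|_{\rm HS}$ gives $\|C-B\|_*\le2\sqrt{2Km}\le2m\varepsilon^{\theta/2}$. ∎

### B.2 Two lemmas for the sharp results

The first lemma says that strong coactivation is always due to a few concepts.

**Lemma 2 (Localization).** *Under the assumptions of the first part of Theorem 3, there is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le8$ such that the following holds. Every pair $(j,l)$ has a set $R_{jl}$ of at most $rk$ concepts with*

$$\mathbb E_z[f_jg_l;\ S(z)\cap R_{jl}=\emptyset]\le\Lambda(\delta_j\delta_l')^{\theta/2}.$$

*Along any matching, the right side has mean at most $\Lambda(K/m)^\theta$.*

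*Proof.* Let $\hat f_j:=f_j/(\mathbb E_zf_j^p)^{1/p}$, or zero for a dead latent, and define $\hat g_l$ likewise. Let $\mathcal D$ be the set of $r$-tuples of codes with pairwise disjoint supports. Independent codes $z^1,\dots,z^r$ lie in $\mathcal D$ with probability at least $1-\binom r2k^2/n\ge1/2$.

The group $S_n$ acts transitively on $\mathcal D$. By symmetry, $\mathbb E\prod_a\hat f_j(z^a)^p$ is constant on $\mathcal D$. Its average over all tuples is at most one, so this constant is at most two. Hypercontractivity gives $\mathbb E\prod_a\hat f_j(z^a)\hat g_l(z^a)\le4$ on $\mathcal D$. Define

$$\Lambda^r:=\sum_{j,l}\mathbb E_{z^1,\dots,z^r}\Big[\prod_{a=1}^r\hat f_j(z^a)\hat g_l(z^a);\ \mathcal D\Big].$$

Then $\mathbb E\Lambda\le(4m^2)^{1/r}\le8$.

Choose $R_{jl}$ to minimize $\mathbb E_z[\hat f_j\hat g_l;\ S(z)\cap R=\emptyset]$ over $|R|\le rk$, and call the minimum $\nu$. In the $(j,l)$ term of $\Lambda^r$, integrate the codes one at a time, starting with the last. Each must avoid fewer than $rk$ concepts, so the term is at least $\nu^r$. Thus $\nu\le\Lambda$.

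Hölder's inequality gives $(\mathbb E_zf_j^p)^{1/p}\le\delta_j^{1/p-1/2}=\delta_j^{\theta/2}$, which proves the displayed bound. The last claim follows from concavity of $u^\theta$ and Cauchy–Schwarz. ∎

Below, "with high probability" means with probability $1-O(n^{-2})$. The second lemma is a standard restricted isometry estimate.

**Lemma 3.** *In the spherical model with $d/\log n\to\infty$, the following holds with high probability. All $\|\xi_i\|$ and $\|\eta_i\|$ equal $\sqrt d\,(1+O(\sqrt{\log n/d}))$. For every $h$ and every set $S$ of $h$ concepts, the Gram matrix of $[\Phi_S\ \Psi_S]$ is within*

$$\Delta(h):=C_0\Big(\sqrt{\frac{h\log n}d}+\frac{h\log n}d\Big)$$

*of $\Sigma=\begin{pmatrix}I&\rho I\\\rho I&I\end{pmatrix}$ in operator norm. Here $C_0$ is an absolute constant.*

*Proof.* The unnormalized matrix has the law of $G\Sigma^{1/2}$, where $G$ is a $d\times2h$ standard Gaussian matrix and $\|\Sigma\|_{\rm op}\le2$. By [5, Theorem II.13], except with probability $2e^{-u^2/2}$, every unit vector $v$ satisfies $|\|Gv\|-\sqrt d|\le\sqrt{2h}+u$. Take $u^2=8h\log n$ and sum over $h$ and the at most $n^h$ sets. This proves the Gram bound for the vectors $\xi_i/\sqrt d$ and $\eta_i/\sqrt d$, and $h=1$ gives the norms. Normalizing multiplies the Gram matrix on both sides by a diagonal matrix $I+O(\sqrt{\log n/d})$, which only changes $C_0$. ∎

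We record two consequences in the sparse spherical regime. First, Gaussian tail bounds give $\sqrt d\,\phi_{i1}=\xi_{i1}+o(1)$ uniformly in $i$, with high probability. Second, define the *detector* of a set $J$ of concepts as the ReLU unit

$$x\mapsto\Big(\Big\langle\sum_{i\in J}\phi_i,\ x\Big\rangle-\frac12\Big)_+.\tag{4}$$

At $x=\Phi z$, the inner product is within $k|J|\Delta(2)$ of $|J\cap S(z)|$. Both statements also hold for text.

In the constructions below, each side outputs the zero encoder if it would exceed its budget. With high probability this does not happen. Exceptional events change the expected scores by $O(n^{-2})$, which is negligible.

### B.3 Proof of Theorem 2

**Upper bound.** Define

$$e_{ji}:=\mathbb E_z[f_j^2;\ i\in S(z)].$$

Then $e_{ji}\le1$ and $\sum_ie_{ji}\le k$. Put $\tau:=n^{-\theta/8}$ and $H_j:=\{i:e_{ji}\ge\tau\}$, so $|H_j|\le k/\tau$. We call the concepts in $H_j$ heavy for latent $j$.

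*Step 1: few matched pairs share two heavy concepts.* For a two-element set $D\subset[n]$, let $M_D$ count the $j$ with $D\subset H_j$. Then $\sum_DM_D\le mk^2/(2\tau^2)$. Symmetry and $m\le n$ give $\mathbb EM_D\le k^2/(\tau^2(n-1))$.

Under any matching, the number of pairs with $|H_j\cap H'_{\pi(j)}|\ge2$ is at most $\sum_D\min(M_D,M'_D)$. The counts are integers and $p\le2$, so $\min(M_D,M_D')\le(M_DM_D')^{1/p}$. By hypercontractivity, the expectation of the sum is at most

$$\sum_D(\mathbb EM_D\,\mathbb EM'_D)^{(1+\theta)/2}\le\frac{mk^2}{2\tau^2}\Big(\frac{k^2}{\tau^2(n-1)}\Big)^\theta\le m\,n^{-\theta/2+o(1)}.$$

These pairs contribute $o(1)$ to $\mathbb EA_2$.

*Step 2: one concept accounts for every other pair.* Say that $i$ *leads* an input $z$ for latent $j$ if it is the unique maximizer of $e_{j\cdot}$ on $S(z)$. Let

$$\hat e_{ji}:=\mathbb E_z[f_j^2;\ i\text{ leads }z\text{ for }j].$$

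An input has at most one leader, so $\sum_i\hat e_{ji}\le1$. We claim that if $|H_j\cap H'_l|\le1$, then

$$b_{jl}\le\max_i\sqrt{\hat e_{ji}\hat e'_{li}}+3rk\sqrt\tau+\Lambda(\delta_j\delta'_l)^{\theta/2}.\tag{5}$$

Inputs that avoid $R_{jl}$ give the last term, by Lemma 2. For each $i\in R_{jl}\setminus(H_j\cap H'_l)$, inputs containing $i$ contribute at most $\sqrt{e_{ji}e'_{li}}\le\sqrt\tau$. It remains to treat inputs containing the common heavy concept $i^*$, if there is one.

Inputs that $i^*$ leads on both sides contribute at most $\sqrt{\hat e_{ji^*}\hat e'_{li^*}}$. Suppose $i^*$ does not lead $z$ for $j$. Then $z$ contains some $i\ne i^*$ with $e_{ji}\ge e_{ji^*}$. There are at most $k/e_{ji^*}$ such concepts. Each lies in $H_j$, and therefore not in $H_l'$. On these inputs, $g_l^2$ has integral at most $k\tau/e_{ji^*}$, and $f_j^2$ has integral at most $e_{ji^*}$. They contribute at most $\sqrt{k\tau}$. The text side is symmetric, and (5) follows.

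The last two terms of (5), and the error in (2), have expected mean $o(1)$ along the matching. For $c,u\in[0,1]$ we have $c^2\le u^2+2(c-u)_+$. Therefore

$$\mathbb EA_2\le\frac1m\,\mathbb E\max_\pi\sum_i\sum_j\hat e_{ji}\hat e'_{\pi(j),i}+o(1).\tag{6}$$

*Step 3: apply Borell's inequality to each concept.* Fix $i$. Let $X_1\ge\dots\ge X_m$ be the sorted values of $\hat e_{ji}$, and let $Y_1\ge\dots\ge Y_m$ be those of $\hat e'_{li}$. By the rearrangement inequality, the inner sum in (6) is at most $\sum_uX_uY_u$. Let $a_u:=\mathbb EX_u$ and $a'_u:=\mathbb EY_u$. Symmetry gives $\sum_ua_u\le m/n$ and $\sum_ua'_u\le m/n$.

Since $\rho\ge0$, every bounded $\chi$ satisfies $\mathbb E[\chi(N)\chi(N')]\ge0$. Hence $2\Gamma(a,a')\le\Gamma(a,a)+\Gamma(a',a')$. Moreover,

$$\frac{d}{da}\Gamma(a,a)=2\Pr(N\le\sqrt\theta\,t_a)$$

is increasing, and $\Gamma(0,0)=0$. So $Q_\rho(a)=\Gamma(a,a)/a$ is nondecreasing. Borell's inequality now gives

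$$\sum_u\mathbb E[X_uY_u]\le\sum_u\frac{a_u+a'_u}2\,Q_\rho(m/n)\le\frac mnQ_\rho(m/n).$$

Summing over $i$ in (6) gives $\mathbb EA_2\le Q_\rho(\gamma)+o(1)$, uniformly over schemes.

**Lower bound.** Each side selects its $m$ features with the largest first coordinate, and uses the detectors (4) of these singletons. Since $k\Delta(2)\to0$, the detector of $i$ equals $(1/2+o(1))z_i$, uniformly in $z$. The firing rates sum to $km/n\le K$. Two detectors of the same concept have correlation $1-o(1)$.

Fix $u>t$. By the law of large numbers, with probability tending to one, both sides select every $i$ with $\xi_{i1},\eta_{i1}>u$. There are $n(\Pr(N>u,N'>u)+o(1))$ such concepts. Match their detectors, divide by $m$, and let $u\downarrow t$. ∎

### B.4 Proof of Theorem 3

**Upper bound.** We may assume $K\le m$. By Lemma 2 and (2), centering and the inputs that avoid the sets $R_{j,\pi(j)}$ together contribute at most $8(K/m)^\theta+4K/m\le12(K/m)^\theta$ to $\mathbb EA_1$.

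Define $e_{ji}$ as in B.3, and let $U_i:=\sum_je_{ji}$. Symmetry gives $\mathbb EU_i\le km/n$. By Cauchy–Schwarz and Hölder's inequality, the remaining inputs contribute at most

$$\frac1m\sum_j\sum_{i\in R_{j,\pi(j)}}\sqrt{e_{ji}e'_{\pi(j),i}}\le\frac{(mrk)^{1-1/q}}m\Big(\sum_i\sum_j(e_{ji}e'_{\pi(j),i})^{q/2}\Big)^{1/q}.$$

Since $q\ge1$,

$$\sum_j(e_{ji}e'_{\pi(j),i})^{q/2}\le\Big(\sum_j\sqrt{e_{ji}e'_{\pi(j),i}}\Big)^q\le(U_iU_i')^{1/p}.$$

This bound does not depend on $\pi$, and hypercontractivity gives $\mathbb E(U_iU_i')^{1/p}\le(km/n)^q$. By Jensen's inequality, the expected contribution is at most

$$\frac{(mrk)^{1-1/q}}m\,n^{1/q}\,\frac{km}n=k\Big(\frac{rkm}n\Big)^{1-1/q}.$$

Finally, $1-1/q=(1-\rho)/2$.

For the lower bounds, put $t:=\sqrt{2\alpha\log n}$ for a constant $\alpha>0$. For $u=t+O(1)$, the standard Gaussian tail estimates are

$$\Pr(N>u)=n^{-\alpha+o(1)},\qquad\Pr(N>u,N'>u)=n^{-q\alpha+o(1)}.\tag{7}$$

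**First construction: one common concept per pair.** Choose $\alpha<(1-\beta)/q$, close enough to this value that $\zeta:=1-\alpha-\beta<(1-\rho)/2$. This is possible because $\zeta\downarrow(1-\beta)(1-\rho)/2$ as $\alpha\uparrow(1-\beta)/q$.

Each side lists its features whose first coordinate exceeds $t/\sqrt d$. It assigns them uniformly at random to $m$ groups, independently of the other side, and uses the detectors (4) of these groups. The random labels come from the seed and are assigned in sorted order, so Definition 1 holds.

By (7) and Chernoff bounds, the following hold with high probability:

- Each list has $n^{1-\alpha+o(1)}$ members.
- The two lists share $n^{1-q\alpha+o(1)}\ge m$ concepts.
- Every group has at most $h$ members, for a deterministic $h=n^{\zeta+o(1)}$.

Since $d\ge n^{1-\rho}$, eventually $kh\Delta(2)\le1/4$. The detector of a group $J$ then lies between $|J\cap S(z)|/4$ and $|J\cap S(z)|$. Its firing rate is at most $hk/n$, so the rates sum to $o(1)$. Its second moment is at most $hk/n+(hk/n)^2\le2hk/n$. If an image group and a text group share a concept, their detectors satisfy

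$$b_{jl}\ge\frac{k/(16n)}{2hk/n}=\frac1{32h}.$$

Condition on the features and fix $m$ concepts that lie on both lists. Each shares neither of its groups with the other $m-1$ with probability $(1-1/m)^{2(m-1)}\ge1/8$. The concepts with this property define a partial matching of expected size at least $m/8$. Extend it to a permutation and use $b_{jl}\ge0$ and (2):

$$\mathbb EA_1\ge\frac1{256h}-\frac{4hk}n-O(n^{-2})=n^{-\zeta+o(1)},$$

because $h^2k=o(n)$. Letting $\alpha\uparrow(1-\beta)/q$ gives the exponent $(1-\beta)(1-\rho)/2$.

**Second construction: common directions.** The exponent $\theta\beta$ is the smaller one only when $\beta\le(1+\rho)/(3+\rho)$. In this range $q\beta<1$, so we can choose $\alpha>\beta$ with $q\alpha<1$. Fix unit vectors $w_1,\dots,w_m$ in advance. Both sides use the units

$$x\mapsto\big(\sqrt{d/k}\,\langle w_j,x\rangle-t\big)_+.$$

Let $N_j(z):=k^{-1/2}\sum_{i\in S(z)}\langle w_j,\xi_i\rangle$, and define $N'_j(z)$ from $\eta$. For each $z$, this pair has the law of $(N,N')$. With high probability, all $|\langle w_j,\xi_i\rangle|$ and $|\langle w_j,\eta_i\rangle|$ are $O(\sqrt{\log n})$. Lemma 3 then gives $\sqrt{d/k}\,\langle w_j,\Phi z\rangle=N_j(z)+o(1)$ uniformly, and likewise for text. All activations are at most $n^{o(1)}$.

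Consider the fractions of codes with $N_j>t-1$, with $N'_j>t-1$, and with both $N_j,N_j'>t+2$. These are U-statistics of order $k$. By [9, Section 5], each satisfies the Chernoff bounds for an average of $\lfloor n/k\rfloor$ independent indicators with the same mean. By (7) and $q\alpha<1$, with high probability all are within a factor two of their means.

The firing rates and second moments are therefore at most $n^{-\alpha+o(1)}$, and the budget holds because $\alpha>\beta$. Both activations of latent $j$ exceed one on a fraction at least $n^{-q\alpha-o(1)}$ of the codes. Hence $b_{jj}\ge n^{-\theta\alpha-o(1)}$. The error in (2) is of smaller order because $\theta<1$. Letting $\alpha\downarrow\beta$ completes the proof. ∎

### B.5 Proof of Proposition 1

Since $\bar f_j^{\,2}\le\Pr_z(f_j>0)$, centering costs at most $4K/m$ by (2). On clusters outside $\mathcal T$, the inequality $f_jg_l\le(f_j^2+g_l^2)/2$ gives the first term of the bound. Now set all $f_j$ and $g_l$ to zero on those clusters. Lemma 1 holds for any law of $z$, so it suffices to show $\|T\|_{\rm HS}^2\le\gamma m+LK^2$.

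For $\kappa\in\mathcal T$, let $\mathcal H_\kappa$ be the space of mean-zero functions supported on inputs from $\kappa$. It is the orthogonal complement of the functions invariant under $S_{n_\kappa}$, so $T$ preserves it. It contains no sign component, because every binary code is fixed by some transposition within $\kappa$. The trace of $T$ on $\mathcal H_\kappa$ is at most $m_\kappa$. Its eigenvalues there are thus at most $m_\kappa/(n_\kappa-1)\le\gamma$. These spaces together contribute at most $\gamma m$ to $\|T\|_{\rm HS}^2$.

What remains is spanned by the normalized indicators of the $L$ clusters. Let $a_{j\kappa}:=\mathbb E_z[f_j^2;\ z\text{ comes from }\kappa]$, and let $\delta_{j\kappa}$ be the firing probability given cluster $\kappa$. The coefficient of $f_j$ on the normalized indicator of $\kappa$ lies between $0$ and $\sqrt{a_{j\kappa}\delta_{j\kappa}}$.

Put $W_{\kappa\lambda}:=\mathbb E\sum_ja_{j\kappa}\delta_{j\lambda}$. Each column of this nonnegative matrix sums to at most $K$. Cauchy–Schwarz gives $T_{\kappa\lambda}^2\le W_{\kappa\lambda}W_{\lambda\kappa}$. Hence

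$$\sum_{\kappa,\lambda}T_{\kappa\lambda}^2\le\sum_{\kappa,\lambda}W_{\kappa\lambda}^2\le LK^2.$$

The same argument applies to $T'$. ∎

### B.6 Proof of Theorem 4

Work on the event of Lemma 3. For a column $w_j$ of a shared SAE, let $u_j,v_j\in\mathbb R_+^n$ list its activations on the image and text features. Put $E_j:=\|u_j\|^2+\|v_j\|^2$. A unit input with Top-1 activation $a$ has squared error $1-a^2$, so $\mathrm{EV}=\frac1{2n}\sum_jE_j$.

Let $h_j$ count the concepts on which $u_j$ or $v_j$ is nonzero. Each nonzero activation is an inner product with $w_j$. Hence $E_j=\langle w_j,\Phi u_j+\Psi v_j\rangle$, and

$$E_j^2\le\|\Phi u_j+\Psi v_j\|^2\le(1+\Delta(h_j))E_j+2\rho\langle u_j,v_j\rangle.$$

Since $2\langle u_j,v_j\rangle=2b_{jj}\|u_j\|\|v_j\|\le b_{jj}E_j$, we obtain

$$E_j\le1+\rho b_{jj}+\Delta(h_j).\tag{8}$$

The Top-1 rule gives $\sum_jh_j\le2n$. By concavity, the mean of $\Delta(h_j)$ over the $2m$ latents is at most $\Delta(n/m)=o(1)$. Summing (8) and using (2) with $K=1$ proves the inequality in part 1.

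For the optimal value, take $w_j=(\phi_j+\psi_j)/\|\phi_j+\psi_j\|$ for $j\le2m$. Each of these $4m$ features has squared activation at least $(1+\phi_j^\top\psi_j)/2=(1+\rho)/2-o(1)$. Thus $\mathrm{EV}\ge(1+\rho-o(1))m/n$. Since $\rho>0$ and $\operatorname{tr}C\le2m$, part 1 follows.

For part 2, let $u_j$ and $v_j$ be the activation vectors of the two SAEs. The argument for (8), applied to one modality, gives $\sum_j\|u_j\|^2\le m(1+\Delta(n/m))$, and likewise for $v_j$. So $\mathrm{EV}\le(1+o(1))m/n$.

The pair with weights $[\phi_1\cdots\phi_m]$ and $[\psi_1\cdots\psi_m]$ has $u_j(j)=v_j(j)=1$, so its explained variance is at least $m/n$. It also has $b_{jj}\ge2/(\|u_j\|^2+\|v_j\|^2)$. By Jensen's inequality, the mean of $b_{jj}$ is $1-o(1)$, and (2) gives $A_1\to1$. ∎
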